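\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\textnormal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Rnec}{R_{\textnormal{nec}}}
\newcommand{\QED}{\hfill$\blacksquare$\par}

\title{A Short Proof of the Data Rate Limitation for Worst-Case\\
Stabilization of Uncertain Systems over Lossy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okano and Ishii gave bounds on the data rate, the loss probability and the
uncertainty that are necessary for mean square stabilization of an uncertain
unstable autoregressive plant through a uniform quantizer and a channel with
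independent losses. We derive all of these bounds from a single growth estimate
for one output sequence. As in their proof, stability is understood in the worst
case: every output allowed by the prediction sets counts as possible. Two
examples show that the theorem is false without this convention. We also give a
short proof of their sufficient condition, for the input that centers the
prediction set.
\end{abstract}

\section{Introduction}
An unstable plant can be stabilized over a channel only if the channel is good
enough. For a known linear plant, the product of the unstable poles determines
both the least data rate \cite{Nair,Tatikonda} and the largest loss probability
\cite{Elia}. You and Xie \cite{You} found the tradeoff between the two.

Okano and Ishii \cite{OI12} extended this tradeoff to plants whose coefficients
vary in intervals. Their main result, Theorem~1 of \cite{OI12}, is a necessary
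condition for mean square stability. Its proof computes how much each
quantization cell expands and maximizes over three positions of the cell. It
then solves the resulting inequality separately below and above one bit, and
merges the two answers by comparing thresholds. Their later papers treat
nonuniform quantizers, for lossless channels \cite{OI14} and for Markovian losses
with an uncertain input gain \cite{OI15}. The necessity proofs there also
classify the cells by position, and they add an optimization over quantizers.

The aim of this note is to prove the theorem of \cite{OI12} without these case
distinctions. We always select the possible output farthest from the origin, and
we bound the next uncertainty from below by looking at three of its points. This
gives
\[
 \E[y_{jn}^2]\geq\kappa^jY_0^2,\qquad j=0,1,\dots,
\]
where $n$ is the plant order, $Y_0$ bounds the initial output, and $\kappa$ is
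explicit. Every assertion of the theorem is then read off from $\kappa<1$.

Two ingredients are kept from \cite{OI12}. One is to retain only the last
coefficient of the plant, a viewpoint that goes back to \cite{You}. The other is
to factor a second moment by independence. The closest precedent for our use of
the prediction set is the scalar argument in \cite{OI15}, which admits only the
cells meeting that set and measures their expansion against the smallest
permissible quantizer range.

Section~\ref{formulation} fixes the model and the notion of stability.
Section~\ref{necessary} contains the whole proof of the main theorem. The next
two sections are complements: Section~\ref{sufficient} treats the sufficient
condition, and Section~\ref{notion} shows why the worst-case notion is needed.
Section~\ref{conclusion} concludes.

\section{Problem Formulation}\label{formulation}
We use the model of \cite{OI12}. The plant is
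\begin{align}
 y_{k+1}=\sum_{i=1}^n a_{i,k}\,y_{k-i+1}+u_k,\qquad
 a_{i,k}\in\calA_i:=[a_i^*-\epsilon_i,\,a_i^*+\epsilon_i],\label{plant}
\end{align}
where $\epsilon_i\geq0$, $y_k=0$ for $k<0$, and $|y_0|\leq Y_0$ for a known
$Y_0>0$. Up to sign, $a_n^*$ is the product of the nominal poles. We write
\[
 b:=|a_n^*|+\epsilon_n,\qquad c:=|a_n^*|-\epsilon_n,
\]
and assume $c>1$, as holds when all poles are unstable for all parameter values.
Sums and products of intervals are taken pointwise, and $\mu$ denotes length.

At time $k$, the encoder divides the range $[-\sigma_k/2,\sigma_k/2]$ into
$N=2^R$ equal cells and sends the index of a cell containing $y_k$. The packet
arrives if $\gamma_k=1$ and is lost if $\gamma_k=0$. The $\gamma_k$ are
independent, and each equals $0$ with probability $p\in[0,1)$. The decoder
outputs a set $\calY_k$, which is the closed cell if the packet arrives and the
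whole range otherwise. Thus $\calY_k$ is a closed interval with
\begin{align}
 y_k\in\calY_k,\qquad \mu(\calY_k)=N^{-\gamma_k}\sigma_k.\label{cell}
\end{align}
Section~\ref{necessary} uses nothing else about the quantizer, so there $N$ may
be any real number $\geq1$, as in \cite{OI12}. The input $u_k$ and the scale
$\sigma_{k+1}$ are functions of the data received up to time $k$, including the
loss pattern. The encoder knows these data through acknowledgements.

Put $\calY_k:=\{0\}$ for $k<0$. The \emph{prediction set} and the \emph{set of
possible outputs} are
\begin{align}
 \calY_{k+1}^-:=\sum_{i=1}^n\calA_i\calY_{k-i+1},\qquad
 \calX_{k+1}:=\calY_{k+1}^-+u_k,\qquad \calX_0:=[-Y_0,Y_0].\label{prediction}
\end{align}
These are compact intervals. The range of the quantizer is required to cover
$\calX_k$. In particular, the scaling rule of \cite{OI12} holds:
\begin{align}
 \sigma_{k+1}\geq\mu(\calY_{k+1}^-).\label{scale}
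\end{align}

\begin{definition}\label{mss}
An output sequence $(y_k)$ is \emph{admissible} if each $y_k$ is a function of
$\gamma_0,\dots,\gamma_{k-1}$ and lies in the set $\calX_k$ obtained by feeding
$y_0,\dots,y_{k-1}$ to the encoder. The system is \emph{mean square stable}
(MSS) if $\E[y_k^2]\to0$ for every admissible sequence.
\end{definition}

\begin{remark}\label{reading}
Every trajectory of (\ref{plant}) is admissible, but the converse can fail.
In \cite{OI12}, stability is worded in terms of trajectories. However, the
prediction set is introduced there as the set of possible outputs, and the
necessity proof counts every cell, and every point of that cell, as possible.
(The supremum over the cell is made explicit in \cite[Definition~1]{OI15}.)
Definition~\ref{mss} asks for no more than this, since it counts only the points
of $\calX_k$. If only trajectories are counted, the theorem is false; see
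Section~\ref{notion}.
\end{remark}

\section{Necessary Condition}\label{necessary}
The two rate thresholds of \cite{OI12} are
\[
 \Rnec^{(0)}:=\log_2\frac{b\sqrt{1-p}}{\sqrt{1-pb^2}},\qquad
 \Rnec^{(1)}:=\log_2\frac{c\sqrt{1-p}}{\sqrt{1-pb^2}-\epsilon_n\sqrt{1-p}}.
\]

\begin{theorem}[Okano and Ishii]\label{th:nec}
If the system of Section~\ref{formulation} is MSS in the sense of
Definition~\ref{mss}, then both thresholds are well defined, and
\[
 R>\max\{\Rnec^{(0)},\Rnec^{(1)}\},\qquad
 p<\frac{1-\epsilon_n^2}{b^2-\epsilon_n^2},\qquad \epsilon_n<1.
\]
\end{theorem}

For $\epsilon_n=0$, these are the bounds of \cite{You}.

The proof rests on one inequality. If $\calY=[l,r]$ and $y\in\calY$, then
\begin{align}
 \mu(\calA_n\calY)\geq
 \max\bigl\{b\,\mu(\calY),\ c\,\mu(\calY)+2\epsilon_n|y|\bigr\}.\label{three}
\end{align}
Indeed, reflections preserve length, so we may take $\calA_n=[c,b]$ and
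$y\geq0$. The interval $\calA_n\calY$ then contains $br$, $bl$ and $cl$. Now
$br-bl=b(r-l)$ and $br-cl=c(r-l)+2\epsilon_nr$, where $r\geq y$.

\medskip
{\it Proof of Theorem \ref{th:nec}:~}
At each time, let $y_k$ be an endpoint of $\calX_k$ farthest from the origin
(the right one in a tie). This sequence is admissible. With
$\ell_k:=\mu(\calX_k)\leq\sigma_k$, we have
\[
 2|y_k|\geq\ell_k,\qquad \mu(\calY_k)\geq N^{-\gamma_k}\ell_k.
\]
By (\ref{prediction}), $\calX_{k+n}$ contains a translate of $\calA_n\calY_k$.
Hence (\ref{three}) gives $\ell_{k+n}\geq b\ell_k$ when $\gamma_k=0$, and
$\ell_{k+n}\geq\eta\ell_k$ when $\gamma_k=1$, where
\[
 \eta:=\max\{b/N,\ c/N+\epsilon_n\}.
\]
Since $\ell_k$ is independent of $\gamma_k$, it follows that
$\E[\ell_{k+n}^2]\geq\kappa\,\E[\ell_k^2]$ with $\kappa:=pb^2+(1-p)\eta^2$.
Iterating from $\ell_0=2Y_0$, we get
\begin{align}
 \E[y_{jn}^2]\geq\tfrac14\E[\ell_{jn}^2]\geq\kappa^jY_0^2.\label{growth}
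\end{align}
Stability therefore forces $\kappa<1$. That is, $pb^2<1$ and
\[
 \max\Bigl\{\frac bN,\ \frac cN+\epsilon_n\Bigr\}
 <\tau:=\sqrt{\frac{1-pb^2}{1-p}}.
\]
The first entry gives $N>b/\tau$, which is $R>\Rnec^{(0)}$. The second gives
$\epsilon_n<\tau$ and $N>c/(\tau-\epsilon_n)$, which is $R>\Rnec^{(1)}$.
Finally, $\epsilon_n^2<\tau^2$ rearranges to
$p(b^2-\epsilon_n^2)<1-\epsilon_n^2$. As $b>\epsilon_n$, this yields both the
bound on $p$ and $\epsilon_n<1$.
\QED

\begin{remark}
Two details of the formulation do not matter for the proof.

(i) One may count the whole range as possible, as the proof in \cite{OI12} does,
and impose only (\ref{scale}) and $\sigma_0>0$. Take $y_k=\sigma_k/2$ and
$\ell_k=\sigma_k$. Then (\ref{scale}) gives
$\ell_{k+n}\geq\mu(\calA_n\calY_k)$, and the rest is unchanged, with
$\sigma_0/2$ in place of $Y_0$.

(ii) If the cells are half open, the far endpoint $e$ of $\calX_k$ may be
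missing. Choose $y_k\in\calX_k$ so near $e$ that $4|y_k|\geq\ell_k$ and the
closure of its cell contains $e$. Apply (\ref{three}) to $e$ and the closure of
$\calY_k$. This costs only a factor $1/4$ in (\ref{growth}).
\end{remark}

\section{Sufficient Condition}\label{sufficient}
For completeness, we prove the companion result of \cite{OI12}. Let $N\geq2$ be
an integer and $\sigma_0\geq2Y_0$, and use the control law
\begin{align}
 \sigma_{k+1}=\mu(\calY_{k+1}^-),\qquad
 u_k=-(\text{midpoint of }\calY_{k+1}^-).\label{law}
\end{align}
If $\sigma_k=0$, all cells are $\{0\}$. Define
\[
 \theta_i(0):=|a_i^*|+\epsilon_i,\qquad
 \theta_i(1):=\epsilon_i+\frac{\max\{|a_i^*|-\epsilon_i,0\}}{N}.
\]
For $N\geq2$, these agree with the coefficients in \cite{OI12}. For
$g\in\{0,1\}^n$, let $H_g$ be the companion matrix with ones on the
superdiagonal and last row $(\theta_n(g_n),\dots,\theta_1(g_1))$. Let $P$ be the
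transition matrix of the Markov chain
$\Gamma_k:=(\gamma_k,\dots,\gamma_{k-n+1})$, where the loss process is extended
to negative times by independent copies. Finally, put
\[
 F:=(P^T\otimes I_{n^2})\operatorname{diag}(H_g\otimes H_g)_{g\in\{0,1\}^n}.
\]

\begin{theorem}[Okano and Ishii]\label{th:suf}
Let $N\geq2$ be an integer. If the spectral radius of $F$ is less than one, then
the system is MSS under the control law (\ref{law}).
\end{theorem}

For $n=1$, the spectral radius of $F$ equals $\kappa$. Hence
Theorem~\ref{th:nec} is exact for scalar plants and integers $N\geq2$, as noted
in \cite{OI12}.

\begin{remark}
The input in (\ref{law}) is taken from \cite{OI14}. The one printed in
\cite{OI12} applies the nominal coefficients to the midpoints of the cells, and
it can saturate the quantizer. For instance, let $n=1$, $a_1^*>0$, $a_{1,0}=b$,
$y_0=\sigma_0/2$ and $\gamma_0=1$. That input gives
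$y_1=\sigma_1/2+\epsilon_1\sigma_0/(2N)$.
\end{remark}

{\it Proof of Theorem \ref{th:suf}:~}
Under (\ref{law}), the range covers $\calX_k$, so every admissible sequence has
$|y_k|\leq\sigma_k/2$. We claim that
\begin{align}
 \mu(\calA_i\calY_k)\leq\theta_i(\gamma_k)\sigma_k.\label{upper}
\end{align}
This is clear if $\gamma_k=0$. If $\gamma_k=1$, regard the left side as a
function of the midpoint of the cell. It is even, and it is convex because it is
a maximum of affine functions. It is therefore largest for the cell
$[\sigma_k/2-\sigma_k/N,\ \sigma_k/2]\subset[0,\infty)$. By reflection, take
$a_i^*\geq0$. The product of this cell with $\calA_i$ has endpoints
\[
 (a_i^*-\epsilon_i)\frac{\sigma_k}{2}
 -\max\{a_i^*-\epsilon_i,0\}\frac{\sigma_k}{N}
 \quad\text{and}\quad (a_i^*+\epsilon_i)\frac{\sigma_k}{2},
\]
which proves (\ref{upper}).

Set $\sigma_k:=0$ for $k<0$, $z_0:=(0,\dots,0,\sigma_0)^T$ and
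$z_{k+1}:=H_{\Gamma_k}z_k$. Lengths add under sums of intervals, and each $H_g$
is nonnegative. So (\ref{upper}) and induction give
$(\sigma_{k-n+1},\dots,\sigma_k)^T\leq z_k$ entrywise.

We finish with the standard moment recursion for jump linear systems
\cite{Costa}. Let $v_k$ be the vector with blocks
$v_k(g):=\E[(z_k\otimes z_k)\mathbf 1_{\{\Gamma_k=g\}}]$. Since $\gamma_{k+1}$
is independent of $(z_k,\Gamma_k)$,
\[
 v_{k+1}(g')=\sum_gP_{gg'}(H_g\otimes H_g)v_k(g).
\]
Thus $v_k=F^kv_0\to0$. The sum of the entries of $v_k$ is at least
$\E[\sigma_k^2]$, so $\E[y_k^2]\to0$.
\QED

\section{Limitation on the Notion of Stability}\label{notion}
We now justify the last sentence of Remark~\ref{reading}. In both examples below,
$p=0$, the rule (\ref{scale}) holds, and every trajectory of (\ref{plant}) stays
in the range of the quantizer and tends to zero. Nevertheless, the rate is
strictly below the bound of Theorem~\ref{th:nec}.

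\begin{example}
Take the known plant $y_{k+1}=3y_k-\frac94y_{k-1}+u_k$, which has a double pole
at $3/2$, and let $N=2$. Then $R=1<\log_2(9/4)=\Rnec^{(0)}$. The encoder reports
the sign of $y_k$ whatever the scale, so $\sigma_k$ may be as large as needed.

Since $y_{-1}=0$, the output $y_k$ equals $(k+1)(3/2)^ky_0$ plus a term that the
controller can set freely through $u_{k-1}$. It can thus arrange that
\[
 y_k=(k+1)(3/2)^k(y_0-m_k),
\]
where $m_k$ is the midpoint of the interval currently known to contain $y_0$,
and $m_0=0$. Each symbol halves that interval. Hence
$|y_k|\leq(k+1)(3/4)^kY_0\to0$.
\end{example}

This example uses the knowledge of $y_{-1}$. The next one shows that the failure
also occurs for scalar plants.

\begin{example}
Take $n=1$, $\calA_1=[c,b]=[1.49,2.51]$ and $N=3$. Then
$\eta=b/2-c/6=151/150>1$, so $R<\Rnec^{(1)}$. Write $h_k:=\sigma_k/2$. The
controller maintains a margin $\delta_k$ such that $|y_k|\leq(1-\delta_k)h_k$,
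starting from $h_0=2Y_0$ and $\delta_0=0.07$.

If the middle cell is reported, it sets $u_k=0$, $h_{k+1}=0.9h_k$ and
$\delta_{k+1}=0.07$. The margin and (\ref{scale}) hold because
$b/3<0.93\cdot0.9$.

If the upper cell is reported, then
$a_{1,k}y_k\in[ch_k/3,\ b(1-\delta_k)h_k]$. The input centers this interval,
whose half-length is
\[
 (\eta-b\delta_k/2)h_k\leq(1-1.2\delta_k)\eta h_k.
\]
So we may set $h_{k+1}=\eta h_k$ and $\delta_{k+1}=1.2\delta_k$, and
(\ref{scale}) holds with equality. The lower cell is symmetric.

An outer cell can be reported only while $\delta_k\leq2/3$, and
$0.07\cdot1.2^{13}>2/3$. The middle cell therefore occurs in any $14$
consecutive steps. Hence $h_{k+14}\leq0.9\eta^{13}h_k<0.99h_k$, and $y_k\to0$.
\end{example}

\section{Conclusion}\label{conclusion}
For stability over all outputs allowed by the prediction sets, the three
limitations of Okano and Ishii follow from the single inequality
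\[
 pb^2+(1-p)\max\{b/N,\ c/N+\epsilon_n\}^2<1.
\]
Its proof needs one extreme output sequence and three points of a product of
intervals. When stability is required only along trajectories of the plant,
smaller rates can suffice, and we have not determined the minimum rate for that
problem.

\end{document}
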